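\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\newcommand{\SL}{\mathrm{SL}(3)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exact Test for Almost Global Convergence of the Feature-based Homography Observer with Generic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stability domain of the point-feature homography observer of Hua, Trumpf, Hamel, Mahony and Morin, with known group velocity and a fixed consistent set of reference directions. For all directions and gains outside an explicit set of measure zero, the observer is shown to converge from almost every initial estimate if and only if no ordered pair of features satisfies two closed-form inequalities. When some pair does, an open set of initial errors diverges at an explicit polynomial rate, although the identity is the only equilibrium. Both cases occur robustly with four features. After a constant projective change of the reference image, the four-feature observer converges almost globally for almost all gains.
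\end{abstract}

\section{Introduction}
A camera moving in front of a planar scene produces a sequence of homographies, which robotic vehicles use for visual servoing, navigation and image stabilization. Homographies form the Special Linear group $\SL$, so they can be tracked by observers posed on that group. After a long occlusion such an observer may be far from the true state, and its recovery then depends on the size of its stability domain.

Mahony \emph{et al.} \cite{Mahony12} designed filters on $\SL$ that take reconstructed homographies as input. Hua \emph{et al.} \cite{Hua16}, following \cite{Hamel11}, use point correspondences directly. Their main result \cite[Th.~1]{Hua16} gives convergence from an unspecified neighbourhood of the true homography, and they leave the description of the stability domain open. Later work treats line features \cite{Hua20}, moving scenes \cite{deMarco21} and equivariant filtering \cite{Bouazza23}, with guarantees that are, to our knowledge, also local. Almost global convergence is classical on the compact group $\mathrm{SO}(3)$ \cite{Mahony08}, and is known for gradient observers under Morse--Bott hypotheses on the cost \cite{Lageman10}. Those arguments do not control escape to infinity, which is possible here because the cost is bounded and the group is not compact. Global observers have been obtained by leaving the group for a linear space \cite{Shanbhag24,Liu25}, but these are different algorithms.

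In this paper, we determine when the observer of \cite[Th.~1]{Hua16}, without modification, is almost globally convergent. Two explicit numbers are attached to each ordered pair of features, and the pair is called a \emph{trap} when they satisfy two inequalities. A trap always makes an open set of initial errors diverge. Conversely, under a regularity condition satisfied by almost all directions and gains, the absence of traps implies exponential convergence from almost every initial error. For $n$ features the search for traps takes $O(n^3)$ operations. The proof follows the output errors on a compact product of spheres and examines all their possible limits. It relies on a trace identity from \cite{Hua16}, the bound on scaled pseudoinverses \cite{Stewart89,Todd90,BenTal90}, the {\L}ojasiewicz inequality \cite{Loj84}, and ideas from centre manifold theory \cite{Carr81,Shub87}.

Section~\ref{sec:prelim} recalls the observer and defines traps and regular data. Section~\ref{sec:limits} proves that, for regular data, the output errors converge. Section~\ref{sec:domain} analyses their limits and ends with the main result, Theorem~\ref{th:main}. Section~\ref{sec:app} applies it to four-point targets, and Section~\ref{sec:concl} concludes.

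\section{Preliminary material}\label{sec:prelim}
Matrices carry the Frobenius inner product, and $\pi_v=I-vv^\top$ for a unit vector $v$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Estimates along a solution are meant for large $t$. A subset of $\SL$ is \emph{null} if it has Haar measure zero.

\subsection{Kinematics, measurements and observer}
Let $\dot H=HU$, with $H\in\SL$ and $U\in\mathfrak{sl}(3)$ known. The measurements are $p_i=H^{-1}q_i/|H^{-1}q_i|$, where $q_1,\dots,q_n$ are known constant unit vectors, denoted $\mathring p_i$ in \cite{Hua16}. With gains $k_i>0$ and output errors $e_i=\hat Hp_i/|\hat Hp_i|$, the observer is
\begin{equation}\label{eq:obs}
\dot{\hat H}=\hat HU+A(e)\hat H,\qquad A(e)=\sum_{i=1}^n k_i\pi_{e_i}q_ie_i^\top .
\end{equation}
Parallel directions $q_i$ can be merged by adding their gains, so we take them pairwise non-parallel. A \emph{frame} is a set of four vectors any three of which are independent. The hypothesis of \cite{Hua16} is in force throughout.

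\begin{assumption}\label{as:cons}
The directions $q_i$ are \emph{consistent}, that is, they contain a frame.
\end{assumption}

For invertible $G$ put $G\cdot e=(Ge_i/|Ge_i|)_i$. The error $E=\hat HH^{-1}$ satisfies $e=E\cdot q$ and
\begin{equation}\label{eq:err}
\dot E=A(e)E,\qquad \dot e_i=\pi_{e_i}A(e)e_i .
\end{equation}
The matrix $A$ is bounded and traceless, so solutions exist for all time. The second equation defines an analytic flow on $(\mathbb S^2)^n$ that preserves $\mathcal O=\SL\cdot q$.

Let $\Phi(e)=\sum k_iq_i^\top e_i$. The derivative of $\Phi(\exp(\vartheta B)\cdot e)$ at $\vartheta=0$ is $\langle A(e),B\rangle$. Hence $\dot\Phi=\|A\|^2$ and
\[
D(t):=\lim_{t'\to\infty}\Phi(e(t'))-\Phi(e(t))=\int_t^\infty\|A\|^2<\infty .
\]
Let $\mathcal H_eB$ be the derivative of $A(\exp(\vartheta B)\cdot e)$ at $\vartheta=0$, so that $\dot A=\mathcal H_eA$. If $A(e)=0$, then $\mathcal H_e$ is the Hessian of $B\mapsto\Phi(\exp(B)\cdot e)$ at $0$, and is symmetric.

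A subscript $J$ restricts a sum to $i\in J$. If $e_i=Gq_i/|Gq_i|$ for $i\in J$, then, as in the proof of \cite[Th.~1]{Hua16},
\begin{equation}\label{eq:trace}
\langle A_J,G^{-1}\rangle=\sum_{i\in J}k_i\frac{|\pi_{e_i}q_i|^2}{|Gq_i|}.
\end{equation}
A matrix with a frame of eigenvectors is scalar. Thus $E=I$ is the only equilibrium in $\SL$. It is exponentially stable, since $\langle B,\mathcal H_qB\rangle=-\sum k_i|\pi_{q_i}Bq_i|^2$ is negative definite on $\mathfrak{sl}(3)$. Its basin of attraction, an open set, is denoted $\mathcal B$.

\subsection{Flags and traps}
An ordered pair $(a,b)$ of distinct indices defines a \emph{flag} $\mathbb Rq_b\subset\spn(q_a,q_b)$. Let $J_3=\{b\}$, let $J_2$ index the other directions in this plane, and let $J_1$ index those outside it. Consistency gives $|J_1|\ge2$. Set $s_b=1$ and choose the other signs $s_i=\pm1$ so that the $s_iq_i$ with $i\in J_2$ lie on one side of the line, and those with $i\in J_1$ lie on one side of the plane. Define a basis of unit vectors $u_1,u_2,u_3$ and numbers $\mu_j>0$ by
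\begin{equation}\label{eq:u}
\mu_ju_j=\sum_{i\in J_j}k_is_iq_i .
\end{equation}
Let $u^1,u^2,u^3$ be the dual basis, let $\xi_{il}=q_i^\top u^l$, and set
\begin{align}
\gamma_{jl}&=\sum_{i\in J_j}k_i\frac{\xi_{il}}{|\xi_{ij}|}\,q_i^\top\pi_{u_j}u_l\qquad(j<l),\label{eq:gamma}\\
\kappa&=\frac{3\,(u_1^\top u_3)\,((u^1)^\top u^3)-1}{3|u^3|^2-1}.\label{eq:kappa}
\end{align}
These numbers do not depend on the sides chosen. Since $\xi_{il}=0$ for $i\in J_j$ and $l<j$,
\begin{equation}\label{eq:sum}
\sum_{l>j}\gamma_{jl}=\sum_{i\in J_j}k_i\frac{|\pi_{u_j}q_i|^2}{|\xi_{ij}|}>0\quad\text{if }|J_j|\ge2 .
\end{equation}

\begin{definition}\label{def:trap}
A flag is a \emph{trap} if $\gamma_{12}<0$ and
\[
\kappa>0\ \text{ when }|J_2|=1,\qquad \kappa>1\ \text{ when }|J_2|\ge2 .
\]
\end{definition}

The second case requires three collinear image points.

\subsection{Regular data}
A flag is \emph{proper} if $q_b$ and the $q_i$, $i\in J_1$, span $\mathbb R^3$. Equivalently, $\xi_{i2}\ne0$ for some $i\in J_1$. A \emph{signed sum} with support $J\ne\emptyset$ is a vector $\sum_{i\in J}\pm k_iq_i$.

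\begin{definition}\label{def:reg}
The data $(q,k)$ are \emph{resonant} if there is a relation $\pm|m_1|\pm\dots\pm|m_r|=0$ among $r\le4$ signed sums, in which some support has at least two elements and differs from all the other supports. The data are \emph{regular} if they are not resonant and $\gamma_{12}\ne0$ for every proper flag.
\end{definition}

Equal gains are not excluded by this definition.

\begin{lemma}\label{lem:generic}
If no two directions $q_i$ are orthogonal, then $(q,k)$ is regular for almost all $k$. In particular, almost all data are regular.
\end{lemma}
\begin{proof}
The squared length of a signed sum is a positive semidefinite quadratic form in exactly the gains of its support. If the support has two or more elements, the form has rank at least two and is irreducible over $\mathbb R$. In a resonance relation, the form with the distinguished support therefore divides none of the others. Its square root is then not in the field generated over $\mathbb R(k)$ by their square roots. So the product of the expressions $\pm|m_1|\pm\dots\pm|m_r|$ over all signs is a nonzero polynomial in $k$.

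For a proper flag, $\gamma_{12}$ is analytic in $k$, and it suffices to show that it is not identically zero. Choose $c,d\in J_1$ with $q_b,q_c,q_d$ independent, and let the other gains in $J_1$ tend to zero. By \eqref{eq:u}, $\sum_{J_1}k_is_i\xi_{i2}=0$ and $\sum_{J_1}k_is_i\pi_{u_1}q_i=0$. The two remaining terms of \eqref{eq:gamma} thus have the same sign, and $\gamma_{12}$ becomes a nonzero multiple of $u_2^\top\pi_{u_1}q_c$. As $k_c/k_d$ varies, $\pi_{u_1}q_c$ spans the plane of $q_c,q_d$. For large $k_a$, $u_2$ is close to $\pm q_a$ and is not orthogonal to that plane.
\end{proof}

\section{Limits of the output errors}\label{sec:limits}
\subsection{Equilibria in the closure of the orbit}
By LaSalle's theorem, the $\omega$-limit set of $e(t)$ is a connected subset of $\mathcal Z=\{e\in\overline{\mathcal O}:A(e)=0\}$. Write
\[
A=K-S,\quad K=\sum k_iq_ie_i^\top,\quad S=\sum k_i(q_i^\top e_i)e_ie_i^\top .
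\]
On $\mathcal O$ we have $K=ME^\top$, where $M=\sum d_iq_iq_i^\top$ and $d_i=k_i/|Eq_i|$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det K=\sum_{a<b<c}\frac{k_ak_bk_c\det(q_a,q_b,q_c)^2}{|Eq_a||Eq_b||Eq_c|}>0 .
\end{equation}

\begin{lemma}\label{lem:K}
Uniformly in $e\in\overline{\mathcal O}$ and $v,w\in\mathbb R^3$,
\[
\max_i|e_i^\top v|\asymp|Kv|,\qquad |w^\top Sv|\lesssim|Kw||Kv| .
\]
The rank of $K$ is the dimension of the span of the $e_i$, and it is locally constant on $\mathcal Z$.
\end{lemma}
\begin{proof}
For fixed spanning vectors $q_i$, the vectors $w_i=d_iM^{-1}q_i$ are bounded uniformly over all positive weights $d_i$ \cite{Stewart89,Todd90,BenTal90}. Since $k_ie_i=K^\top w_i$, the estimates hold on $\mathcal O$, and by continuity on its closure. On $\mathcal Z$, $K=S$ is symmetric and its eigenvalues satisfy $|\chi|\lesssim\chi^2$. The nonzero ones are therefore bounded away from zero.
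\end{proof}

We call this rank the rank of $e$. A point $e\in\mathcal Z$ is a \emph{cluster point} if $e_i=s_iu_j$ for $i\in J_j$, where the sets $J_j$ partition the indices and the $u_j$ are independent unit vectors. Then $A=0$ forces \eqref{eq:u} with real $\mu_j$, and $K=\sum\mu_ju_ju_j^\top$. Lemma~\ref{lem:K} gives $\mu_j\ne0$, so there are finitely many cluster points.

An element of $\SL$ is determined continuously by the images of a frame. Hence a point of $\mathcal Z$ containing a frame lies in $\mathcal O$ and equals $q$, and $e(t)\to q$ implies $E(t)\to I$.

A configuration of rank three without a frame lies in the union of a plane and a line. Indeed, all its points lie on the sides of a projective triangle formed by three of them, and two non-vertex points on different sides would produce a frame. If such a point of $\mathcal Z$ is not a cluster point, the plane contains at least three distinct directions, and we call the point \emph{mixed}. Let $J$ index its vectors in the plane and let $u$ span the line. The matrices $A_J$ and $A_{J^c}$ have independent row spaces, so
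\begin{equation}\label{eq:mixed}
A_J=A_{J^c}=0,\qquad K=S_J+\mu uu^\top
\end{equation}
for some $\mu$, and $K_J=S_J$ has rank two.

\subsection{Convergence}
\begin{lemma}\label{lem:finite}
Assume the data are not resonant. Fix an index set $J$ and $a,b,c\in J$. Among coplanar configurations $(e_i)_{i\in J}$ with $e_a,e_b,e_c$ pairwise non-parallel and prescribed cross-ratios of $(e_a,e_b,e_c,e_i)$, only finitely many satisfy $A_J=0$ with $K_J$ of rank two.
\end{lemma}
\begin{proof}
Otherwise this semialgebraic set contains a nonconstant analytic arc whose coordinates are algebraic functions of the parameter. Group parallel vectors and renumber. This leaves distinct directions $e_1,\dots,e_N$, $N\ge3$, and signed sums $m_j$ with disjoint supports, such that $\sum\pi_{e_j}m_je_j^\top=0$. By nonresonance no signed sum is zero. The arc lies in one group orbit, so $\phi=\sum m_j^\top e_j$ is constant on it.

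\emph{Step 1: algebraic equations.} Orient the plane and represent $e_j$ by a unit complex number $\zeta_j$. Let $t_j=m_j^\top e_j^\perp$, where $e_j^\perp$ is $e_j$ turned by $\pi/2$ in the plane. Then $A_J=0$ gives $\sum t_j\zeta_j^{2p}=0$ for $p=0,\pm1$. Using the complex bilinear dot product, define
\begin{gather*}
X=\sum m_j\zeta_j,\qquad Y=\sum m_j\zeta_j^{-1},\\
\Xi(\zeta)=\phi^4-2\phi^2\,X\!\cdot\!Y+(X\!\cdot\!X)(Y\!\cdot\!Y),
\end{gather*}
and $\Xi_j=\zeta_j\,\partial\Xi/\partial\zeta_j$. The functions $X\cdot Y$, $\Xi$ and $\Xi_j$ are unchanged by a common scaling of the $\zeta_j$. We may thus evaluate them in an orthonormal eigenbasis $r_1,r_2$ of $K_J$ in the plane. Its eigenvalues satisfy $\chi_1+\chi_2=\phi$ and $\chi_1\chi_2\ne0$, and $X=\bar Y=\chi_1r_1+\mathrm i\chi_2r_2$. Substitution gives $\Xi_j=8\mathrm i\phi\chi_1\chi_2t_j$ and, on the arc,
\begin{gather}
\Xi=0,\qquad\sum_j\zeta_j^{2p}\,\Xi_j=0\quad(p=0,\pm1),\label{eq:Xi}\\
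X\cdot Y-\phi^2=-2\chi_1\chi_2\ne0.\label{eq:XY}
\end{gather}

Suppose all ratios $\zeta_j/\zeta_1$ were constant. The configuration would move rigidly, and its plane, which is the range of $K_J=\sum m_je_j^\top$, would be fixed. In a fixed complex coordinate, with $\hat m_j$ the projection of $m_j$, the equations on $t_j$ give
\[
\sum\hat m_j\bar\zeta_j=\chi_1+\chi_2,\qquad\sum\hat m_j\zeta_j=\sum\bar{\hat m}_j\zeta_j^3 .
\]
The last two sums have modulus $|\chi_1-\chi_2|$. Since $\chi_1\pm\chi_2$ are not both zero, no continuous rotation preserves both equations.

The ratios $\zeta_j/\zeta_1$ therefore generate the function field of a compact Riemann surface $\mathcal C$, on which \eqref{eq:Xi} holds identically. The numbers $\zeta_j^2$ have constant cross-ratios, so up to a common factor
\[
\zeta_j^2=\frac{y_j-\alpha}{y_j-\beta}
\]
with distinct real constants $y_j$. Here $\alpha,\beta$ are meromorphic on $\mathcal C$. On the arc $\beta=\bar\alpha\ne\alpha$, so they are distinct and both nonconstant.

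\emph{Step 2: zeros and poles.} Fix a point of $\mathcal C$. By a real M\"obius change of coordinate, assume $\alpha,\beta$ finite there. Normalize $\zeta_l=1$ for an index with $y_l$ different from both values. At most one $\zeta_j$ has a zero at the point, and at most one $\zeta_{j'}$ has a pole. These cannot both occur, since the term $|m_j|^2|m_{j'}|^2\zeta_{j'}^2/\zeta_j^2$ would dominate $\Xi$. If $\zeta_j$ has a zero, then $Y=m_j/\zeta_j+O(1)$, and $\Xi=0$ gives
\begin{equation}\label{eq:XX}
X\cdot X=2\phi^2\zeta_j\,(X\cdot m_j)/|m_j|^2+O(\zeta_j^2).
\end{equation}
Poles are symmetric, with $X$ and $Y$ exchanged.

\emph{Step 3: coincidences.} As maps to the Riemann sphere, $\alpha$ and $\beta$ agree at $\deg\alpha+\deg\beta$ points, counted with multiplicity. At such a point $\zeta_l=\pm1$ for every $l$ with $y_l\ne\alpha$. There are two cases.

(a) All $\zeta_l=\pm1$. Then $X=Y$ is a signed sum with support $J$, and $\Xi=0$ gives $\phi^2=X\cdot Y=|X|^2$.

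(b) $\alpha=\beta=y_j$ and $\zeta_j\ne\pm1$. Put $m=\sum_{l\ne j}\zeta_lm_l$, a nonzero real signed sum. By \eqref{eq:XX} and its symmetric version, $\zeta_j\ne0,\infty$. Combining \eqref{eq:Xi} into $\sum(\zeta_l-\zeta_l^{-1})^2\Xi_l=0$ gives $\Xi_j=0$. Let $g$ be the cosine of the angle between $m$ and $m_j$, and set
\[
x=\frac{\zeta_j+\zeta_j^{-1}}2,\qquad r=\frac{\phi^2-|m|^2-|m_j|^2}{2|m||m_j|}.
\]
As a function of $\zeta_j$ alone,
\[
\Xi=4|m|^2|m_j|^2\big[(x-rg)^2-(1-r^2)(1-g^2)\big].
\]
It has a double root with $\zeta_j\ne\pm1$, so $(1-r^2)(1-g^2)=0$. If $g^2=1$, then $|m+m_j|$, $|m|$ and $|m_j|$ satisfy a resonance relation. Hence $r^2=1$ and $\phi=\pm|m|\pm|m_j|$.

At least one coincidence exists. In either case, nonresonance gives $\phi^2\ne|m_l|^2$ for every $l$. It also shows that all coincidences of type (b) have the same index $j$.

\emph{Step 4: counting.} Consider any point where some $\zeta_j$ has a zero. There $\Xi_l=O(\zeta_j^{-2})$ for all $l$, so \eqref{eq:Xi} with $p=-1$ gives $\Xi_j=O(1)$. On the other hand, differentiating $\Xi$ and inserting \eqref{eq:XX} gives
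\[
\Xi_j=2(|m_j|^2-\phi^2)\,(X\cdot m_j)/\zeta_j+O(1).
\]
Thus $X\cdot Y=(X\cdot m_j)/\zeta_j+O(1)$ is bounded there. The same holds at poles. So $X\cdot Y$ is holomorphic on $\mathcal C$, hence constant, and \eqref{eq:XY} excludes case (a).

Every coincidence is then of type (b) with the same $j$. At each of them $(\beta-\alpha)/(y_j-\alpha)$ takes the finite nonzero value $1-\zeta_j^{-2}$, so the multiplicity is the order of vanishing of $\alpha-y_j$. It follows that $\deg\alpha+\deg\beta\le\deg\alpha$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:conv}
If the data are not resonant, then $e(t)$ converges along every solution $E(t)$ of \eqref{eq:err}.
\end{lemma}
\begin{proof}
The rank is constant on the $\omega$-limit set $\Omega$. For a vector $w$ and indices $a,b,c$, write $[ij]=\det(w,e_i,e_j)$ and
\[
\rho_i=\big([ai][bc]:[ac][bi]\big)\in\mathbb P^1 .
\]
For coplanar vectors, with $w$ outside their plane, this is their cross-ratio.

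At a mixed point choose $a,b,c\in J$ with distinct directions, and $w=e_d$ with $d\notin J$. Then $\rho_i$ is constant on $\mathcal O$. So the cross-ratios in the plane have finitely many possible values, and Lemma~\ref{lem:finite} leaves finitely many choices of $(e_i)_{i\in J}$. By \eqref{eq:mixed}, $u$ is parallel to a signed sum. Hence $\mathcal Z$ has finitely many points of rank three. Points of rank one are cluster points. In these two ranks the connected set $\Omega$ is a single point.

Suppose $\Omega$ has rank two and is not a single point. It is infinite, so it contains a point $e^*$ with three distinct directions $e_a^*,e_b^*,e_c^*$. Let $\sigma\to0$ be the least singular value of $K$, with unit singular vectors $K\nu_R=\sigma\nu_L$. Since $K-K^\top\to0$, we have $K\nu_L\to0$. Lemma~\ref{lem:K} then gives $\nu_L^\top A\nu_R=(1+o(1))\sigma$, so $\sigma\lesssim\|A\|$.

Fix $w$ outside the plane of $e^*$. Near $e^*$ the $\rho_i$ are smooth, and their derivatives along the group action vanish on coplanar configurations. By Lemma~\ref{lem:K}, $e(t)$ is within $O(\sigma)$ of such a configuration. So near $e^*$,
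\[
|\dot\rho_i|\lesssim\sigma\|A\|\lesssim\|A\|^2,
\]
which is integrable. For every small $r>0$, the solution comes arbitrarily close to $e^*$ at arbitrarily late times and then leaves the ball of radius $r$ about $e^*$. The exit points accumulate at a point of $\Omega$ at distance $r$ from $e^*$, with the same cross-ratios. Varying $r$ contradicts Lemma~\ref{lem:finite}.
\end{proof}

\section{Stability domain of the observer on $\SL$}\label{sec:domain}
\subsection{Unstable limits and mixed limits}
\begin{lemma}\label{lem:unst}
The initial errors for which $e(t)$ tends to some $e^*$ with $K(e^*)\not\succeq0$ form a null set.
\end{lemma}
\begin{proof}
By \eqref{eq:CB}, $\det K(e^*)\ge0$, so $K(e^*)$ has two eigenvalues with $\chi_1+\chi_2<0$. Rotating $e^*$ by $\vartheta$ in the plane of their eigenvectors gives $\Phi=\chi_3+(\chi_1+\chi_2)\cos\vartheta$. Hence $\mathcal H_{e^*}$ has an eigenvector $B\in\mathfrak{sl}(3)$ with positive eigenvalue. The vector $(\pi_{e_i^*}Be_i^*)_i$ is then an unstable eigenvector of the flow on $(\mathbb S^2)^n$.

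By the centre-stable manifold theorem \cite[Th.~III.7]{Shub87}, all forward orbits staying in a small neighbourhood of $e^*$ lie in a $C^1$ submanifold tangent to the centre-stable subspace. Near $e^*$ the curves $\exp(\vartheta B)\cdot e$ are not tangent to it, so each meets it in a countable set. By Fubini's theorem its preimage in $\SL$ is null. Countably many such neighbourhoods cover all the points $e^*$ concerned. Pulling back by the flow at integer times completes the proof.
\end{proof}

\begin{lemma}\label{lem:mixed}
No solution has $e(t)$ tending to a mixed point $e^*$ with $K(e^*)\succ0$.
\end{lemma}
\begin{proof}
Choose $a,b,c\in J$ with distinct limit directions, and $d\notin J$. Expanding $e_c$ in the basis $e_a,e_b,e_d$ shows that $|Eq_b|/|Eq_a|$ has a finite positive limit. Since $e^*\notin\mathcal O$, the ratio $|Eq_d|/|Eq_a|$ tends to $0$ or to $\infty$. Thus $E$ is a positive multiple of $G(\Pi_1+\ell\Pi_2)$, where $\ell\to0^+$, $G$ tends to an invertible $G_*$, and $\Pi_1,\Pi_2$ are, in some order, the projections of $\spn(q_a,q_b)\oplus\mathbb Rq_d$.

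The set $J'=\{i:\Pi_1q_i=0\}$ is either $J$ or $J^c=\{d\}$. By \eqref{eq:mixed} and \eqref{eq:trace}, each $q_i$ with $i\in J'$ is an eigenvector of $G_*$. As $J$ contains three directions, $G_*\Pi_2=\chi\Pi_2$ for a scalar $\chi$ in both cases. Evaluating $S(e^*)\succ0$ on a nonzero vector orthogonal to all $e_i^*$, $i\notin J'$, shows that $\chi>0$.

The function $f(G,\ell)=\Phi(G(\Pi_1+\ell\Pi_2)\cdot q)$ extends analytically to $(G_*,0)$, because the terms in $J'$ do not depend on $\ell>0$. At that point
\[
\partial_\ell f=\chi\sum_{i\notin J'}k_i\frac{q_i^\top\pi_{e_i^*}\Pi_2q_i}{|G_*\Pi_1q_i|}=\chi\sum_{i\notin J'}k_i\frac{|\pi_{e_i^*}q_i|^2}{|G_*\Pi_1q_i|},
\]
since the two sums differ by $\langle A_{(J')^c},G_*^{-1}\rangle=0$. This is positive, for otherwise $e^*$ would contain a frame.

Now $A=(\nabla_Gf)G^\top$ and $\ell\,\partial_\ell f=\langle\nabla_Gf,G\Pi_2\rangle$. Hence $\ell\lesssim\|A\|$ and $\|\nabla_Gf(G,0)\|\lesssim\|A\|$. Moreover $0<D\le f(G_*,0)-f(G,0)$. The {\L}ojasiewicz inequality for analytic functions \cite{Loj84} provides $\theta\in(0,1)$ with
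\[
|f(G_*,0)-f(G,0)|^\theta\lesssim\|\nabla_Gf(G,0)\|
\]
near $G_*$. So $D^\theta\lesssim\|A\|$ and $\|A\|\lesssim-\frac{d}{dt}D^{1-\theta}$. Then $\|A\|$ is integrable and $E$ converges in $\SL$, contradicting $e^*\notin\mathcal O$.
\end{proof}

\subsection{Slow motion near cluster points}
Let $e^*$ be a cluster point with all $\mu_j>0$. Split $A=A_s+A_f$ along
\[
\mathfrak s=\{B:Bu_j\in\mathbb Ru_j\ \forall j\},\quad\mathfrak s^\perp=\Big\{\sum w_ju_j^\top:w_j\perp u_j\Big\}.
\]
Define
\[
\delta^2=\sum_j\sum_{i,l\in J_j}|s_ie_i-s_le_l|^2,\quad\lambda_j=|Eu_j|,\quad v_j=\frac{Eu_j}{\lambda_j}.
\]
Since $n\ge4$, $\delta>0$ on $\mathcal O$. By \eqref{eq:u}, $\mu_jEu_j=\sum_{J_j}k_i|Eq_i|s_ie_i$ is a positive combination. Near $e^*$ this gives
\begin{equation}\label{eq:virt}
\max_{j,\ i\in J_j}|s_ie_i-v_j|\asymp\delta,\qquad|Eq_i|\lesssim\lambda_j\quad(i\in J_j).
\end{equation}

\begin{lemma}\label{lem:slow}
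There are a constant $C_0$ and a neighbourhood $\mathcal N$ of $e^*$ such that the inequality $\|A_f\|<C_0\delta^2$, once true, persists while $e(t)\in\mathcal N$. It eventually holds if $e(t)\to e^*$. Where it holds in $\mathcal N$,
\begin{equation}\label{eq:slow}
|e-e^*|+|v-u|+\|A\|\lesssim\delta,\qquad A=A_s+O(\delta^2),
\end{equation}
with constants depending only on the data.
\end{lemma}
\begin{proof}
If $s_ie_i=w_j$ for all $i\in J_j$, then $A=\sum\mu_j\pi_{w_j}u_jw_j^\top$, so
\begin{equation}\label{eq:lin}
A=-\sum\mu_j(w_j-u_j)u_j^\top+O(|w-u|^2).
\end{equation}
The linear part is an isomorphism onto $\mathfrak s^\perp$. Therefore $\|A\|\lesssim|e-e^*|\lesssim\|A_f\|+\delta$ near $e^*$. Also $\mathcal H_{e^*}B=-\sum\mu_j\pi_{u_j}Bu_ju_j^\top$, which vanishes on $\mathfrak s$ and is negative definite on $\mathfrak s^\perp$. From $\dot A=\mathcal H_eA$ and \eqref{eq:err},
\[
\tfrac{d}{dt}\|A_f\|\le-2c\|A_f\|+C(\|A_f\|+\delta)^2,\qquad|\dot\delta|\lesssim\|A\|\delta,
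\]
with $c>0$. On a small $\mathcal N$, the ratio $r=\|A_f\|/\delta^2$ thus obeys $\dot r\le-cr+C'$. Take $C_0=2C'/c$.
\end{proof}

\subsection{Limits of rank one and two}
\begin{lemma}\label{lem:one}
The initial errors for which $e(t)$ tends to a point of rank one with $K\succeq0$ form a null set.
\end{lemma}
\begin{proof}
Fix one of these finitely many points, $e_i^*=s_iu$, with $\sum k_is_iq_i=\mu u$ and $\mu>0$. Write $s_ie_i=(u+x_i)/|u+x_i|$ with $x_i\perp u$, and put
\[
y_i=x_i-x_1,\quad z=\pi_uAu,\quad L=\sum k_is_i\pi_uq_i\,x_i^\top .
\]
We regard $L$ as a $2\times2$ matrix on $u^\perp$, with trace $\tau$. It is a linear function of $y$, since $\sum k_is_i\pi_uq_i=0$. Expansion gives $z=-\sum k_is_i(q_i^\top u)x_i+O(|x|^2)$, so $(z,y)$ are analytic coordinates near $e^*$. It also gives, up to $O(|x|^2)$,
\[
\pi_uA\pi_u=L,\qquad u^\top Au=-\tau,\qquad K\pi_u=L-uz^\top .
\]
From $\dot x_i=\pi_uA(u+x_i)-x_iu^\top A(u+x_i)$ and $\dot A=\mathcal H_eA$,
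\begin{equation}\label{eq:one}
\begin{gathered}
\dot z=-\mu z+O_2,\qquad\dot y_i=(L+\tau I)y_i+O_3,\\
\dot L=LL^\top+\tau L+O_3,
\end{gathered}
\end{equation}
where $O_r$ is analytic in $(z,y)$ and vanishes to order $r$.

\emph{Step 1: asymptotics.} Suppose $e(t)\to e^*$. Lemmas~\ref{lem:K} and \ref{lem:slow} give $|x|\asymp\|L\|$. The determinant of $\sum k_is_iq_i(u+x_i)^\top$ equals $\mu\det L$. It is also given by \eqref{eq:CB} with $|u^\top Eq_i|$ in place of $|Eq_i|$. Since $\frac d{dt}\log|u^\top Eq_i|=u^\top A(u+x_i)$,
\[
\det L>0,\qquad\tfrac d{dt}\log\det L=3\tau+O(\|L\|^2).
\]
By \eqref{eq:one}, $\dot\tau=\|L\|^2+\tau^2+O(\|L\|^3)$. Hence $\tau<0$ and $\|L\|\lesssim\int_t^\infty\|L\|^2\lesssim|\tau|$, so $\|L\|\asymp|\tau|\asymp1/t$.

In the unbounded time variable $\int|\tau|\,dt$, the bounded matrix $\Lambda=L/\tau$ satisfies
\begin{align*}
\Lambda'&=\|\Lambda\|^2\Lambda-\Lambda\Lambda^\top+o(1),\\
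(\log\det\Lambda)'&=2\|\Lambda\|^2-1+o(1).
\end{align*}
As $\|\Lambda\|^2\ge1/2$, the skew part of $\Lambda$ can stay bounded only by tending to zero. Then $\|\Lambda\|^2=1-2\det\Lambda+o(1)$, so $(\log\det\Lambda)'=1-4\det\Lambda+o(1)$ and $\det\Lambda\to1/4$. Since $\tr\Lambda=1$, we get $\Lambda\to I/2$. Thus $\dot\tau\sim\frac32\tau^2$ and $tL\to-I/3$.

\emph{Step 2: instability.} Let $Z_T$ be the set of values $E(T)$ of solutions that, for all $t\ge T$, stay in the chart and satisfy
\[
\|tL+I/3\|\le\eta,\qquad|z|+|y|\le C_1/t .
\]
By Step 1 there is a $C_1$, depending only on the data, such that for each $\eta>0$ every solution with $e(t)\to e^*$ has $E(T)\in Z_T$ for all large integers $T$. It suffices to show that $Z_T$ is null for small $\eta$ and large $T$.

Denote differences between two such solutions by brackets. By \eqref{eq:one},
\begin{align*}
t\tfrac d{dt}[L]&=-\tfrac13\big(3[L]+[L]^\top+(\tr[L])I\big)+O(R),\\
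t\tfrac d{dt}[y]&=-[y]+O(\|[L]\|)+O(R),\\
t\tfrac d{dt}[z]&=-\mu t[z]+O(|[z]|+|[y]|),
\end{align*}
where $R=(\eta+1/T)(|[z]|+|[y]|)$. Put
\[
\omega=\|[L]_{\rm skew}\|,\qquad N=\|[L]_{\rm sym}\|+\epsilon|[y]|+\epsilon^2|[z]| .
\]
Choosing first $\epsilon$ and then $\eta+1/T$ small, we obtain
\[
t\dot N\le-0.9N+0.1\omega,\qquad t\dot\omega\ge-\tfrac23\omega-\tfrac1{30}N .
\]
The cone $\omega>N$ is forward invariant, and in it $\omega\gtrsim t^{-0.7}$. But $\omega=O(1/t)$. So any two points of $Z_T$ satisfy $\omega\le N$.

Now compare $E\in Z_T$ with $R_\vartheta E$, where $R_\vartheta$ is the rotation about $u$ by a small angle $\vartheta\ne0$. Then $[L]=L(R_\vartheta^\top-I)$, so
\[
\omega\ge\frac{|\vartheta|}{4T},\qquad N\lesssim(\eta+\epsilon+|\vartheta|)\frac{|\vartheta|}{T}.
\]
For small $\epsilon,\eta$ this gives $R_\vartheta E\notin Z_T$. Thus $Z_T$ meets each rotation orbit in isolated points, and it is null by Fubini's theorem.
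\end{proof}

\begin{lemma}\label{lem:two}
No solution has $e(t)$ tending to a point $e^*$ of rank two with $K(e^*)\succeq0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the normal direction expands.} Let $\sigma\asymp\det K\to0$ be the least singular value, with $K\nu_R=\sigma\nu_L$ as before. The matrix $\adj K=(\det K/\sigma)\nu_R\nu_L^\top+O(\sigma)$ has a nonzero positive semidefinite limit. Since $\det K>0$, we get $\nu_R^\top\nu_L\to1$.

Let $\nu$ be a unit normal to two vectors that are bounded linear combinations of the $e_i$ and have independent limits. By Lemma~\ref{lem:K}, $\nu=\nu_R+O(\sigma)$ up to sign. Therefore $K\nu=O(\sigma)$, $K^\top\nu\to0$ and $\nu^\top S\nu=O(\sigma^2)$. Writing $\nu^\top K\nu=\sigma\nu^\top\nu_L+(K^\top\nu)^\top(\nu-\nu_R)$, we obtain
\begin{equation}\label{eq:normal}
|e_i^\top\nu|+|A\nu|\lesssim\sigma,\qquad\nu^\top A\nu=(1+o(1))\sigma .
\end{equation}
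By \eqref{eq:CB} and \eqref{eq:normal}, $|\frac d{dt}\det K|\lesssim\sigma\|A\|\lesssim\|A\|^2$. Integration gives
\begin{equation}\label{eq:sD}
\sigma\lesssim D .
\end{equation}

\emph{Step 2: the shape of the limit.} Suppose $e_a^*$ and $e_b^*$ are not parallel. The vector $w=Eq_a\times Eq_b$ obeys $\dot w=-A^\top w$, so $|w|$ eventually decreases by \eqref{eq:normal}. Hence $|Eq_a||Eq_b|$ is bounded. By \eqref{eq:CB}, $|Eq_a||Eq_b||Eq_c|\to\infty$ for every independent triple.

So $|Eq_c|\to\infty$ for some $c$, and $|Eq_b|\to0$ whenever $e_b^*$ is not parallel to $e_c^*$. There cannot be two such indices $b,b'$. If $q_b,q_{b'},q_c$ were independent, their product of lengths would tend to zero, and if they were dependent, $Eq_c$ would tend to zero. Thus $e^*$ is a cluster point with two classes, $J_2=\{b\}$ and $J_1$, and \eqref{eq:slow} applies. By \eqref{eq:virt} and the bound on $|Eq_a||Eq_b|$, any nonzero term of \eqref{eq:CB} containing $b$ gives
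\begin{equation}\label{eq:sl}
\sigma\gtrsim1/\lambda_1 .
\end{equation}

\emph{Step 3: a bounded quantity.} Let $\nu$ be normal to $v_1,v_2$. Put $h_j=v_j^\top Av_j=\frac d{dt}\log\lambda_j$ for $j=1,2$, and $h_3=\nu^\top A\nu>0$. By \eqref{eq:slow},
\[
Av_j=h_jv_j+O(\delta^2),\qquad h_1+h_2+h_3=O(\delta^2).
\]
For $i\in J_1$, write $s_ie_i$ as a positive multiple of $v_1+\alpha_iv_2+\eta_i\nu$. Then $|\eta|\lesssim\sigma$ and $\delta\lesssim|\alpha|+\sigma$. Differentiation in this moving basis gives exactly
\[
\dot\alpha_i=(h_2-h_1)\alpha_i+(\beta_2-\beta_1\alpha_i)\eta_i,
\]
where $\beta_1v_1+\beta_2v_2=\pi_\nu(A+A^\top)\nu=O(\sigma+\delta^2)$. For a small fixed $\epsilon>0$ set
\[
m=|v_1\times v_2|\,|\alpha|,\qquad W=\lambda_1^2\max(D,\epsilon m).
\]
We claim that $\frac d{dt}\log W\lesssim\|A\|^2$ almost everywhere.

If $\epsilon m\ge D$, then \eqref{eq:sD} gives $\sigma\lesssim\epsilon|\alpha|$ and $\delta\lesssim|\alpha|$. Since $\frac d{dt}\log(\lambda_1\lambda_2|v_1\times v_2|)=-h_3$,
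\[
\tfrac d{dt}\log(\lambda_1^2m)=-h_3+O((\epsilon+\delta)\sigma)\le0 .
\]

If $D\ge\epsilon m$, then $\delta\lesssim D$. Let $P_1,P_2$ be the projections onto $v_1,v_2$ associated with the basis $v_1,v_2,\nu$. The term $i=b$ does not contribute to $\langle A,P_1\rangle=-\langle A,I-P_1\rangle$. Expanding the others and using \eqref{eq:u} and \eqref{eq:slow},
\begin{align*}
\langle A,P_1\rangle&=-\sum_{i\in J_1}k_is_iq_i^\top(s_ie_i-v_1)+O(\delta^2)\\
&=\mu_1+\mu_2-\Phi+O(\delta^2)=D+O(\delta^2).
\end{align*}
Hence $D\asymp\delta\asymp\|A\|$ and $\langle A,P_2\rangle=-D-h_3+O(\delta^2)$. As $A\pi_\nu=h_1P_1+h_2P_2+O(\delta^2)$,
\[
\|A\|^2\ge\langle A,A\pi_\nu\rangle=h_1D+(h_1+h_3)(D+h_3)+O(\delta^3).
\]
This gives $\|A\|^2\ge2h_1D-O(\delta^3)$ when $h_1\ge0$, and that bound is trivial when $h_1<0$. So
\[
\tfrac d{dt}\log(\lambda_1^2D)=2h_1-\|A\|^2/D\lesssim\delta^2\lesssim\|A\|^2 .
\]

The claim follows, and $W$ is bounded. By \eqref{eq:sD} and \eqref{eq:sl}, $\sigma\lesssim D\lesssim\lambda_1^{-2}\lesssim\sigma^2$. This contradicts $\sigma\to0$.
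\end{proof}

\subsection{Cluster points of rank three}
\begin{lemma}\label{lem:three}
If the data are regular and some solution has $e(t)$ tending to a cluster point with $K\succ0$, then there is a trap. Conversely, for any data with a trap, there is a nonempty open set of initial errors for which $\|E\|\|E^{-1}\|\asymp t^{1+\kappa}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the limit comes from a flag.} Suppose $e(t)$ tends to such a point, and write $q_i=\sum_l\xi_{il}u_l$. Then $Eq_i=\sum_l\xi_{il}\lambda_lv_l$ and $v_l\to u_l$. For $i\in J_j$ it follows that $s_i\xi_{ij}>0$, and that $\lambda_l/\lambda_j\to0$ whenever $l\ne j$ and $\xi_{il}\ne0$. This relation between classes has no cycle. We can thus number them so that $\xi_{il}=0$ for $i\in J_j$ and $l<j$. The sets $J_j$, the signs and the vectors $u_j$ are then those of a flag.

\emph{Step 2: reduced equations.} Given any flag, define $x=(x_1,x_2)$ and $g=(g_1,g_2)$ as follows:
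\[
\begin{array}{l|c|c}
\text{flag}&x&g\\\hline
|J_2|=1&(\lambda_2/\lambda_1,\ \lambda_3/\lambda_1)&(\gamma_{12},\gamma_{13})\\
|J_2|\ge2,\text{ proper}&(\lambda_2/\lambda_1,\ \lambda_3/\lambda_2)&(\gamma_{12},\gamma_{23})\\
\text{not proper}&(\lambda_3/\lambda_1,\ \lambda_3/\lambda_2)&(\gamma_{13},\gamma_{23})
\end{array}
\]
By consistency, no plane contains all but one of the $q_i$. So the flags in the first row are proper, and each listed ratio $\lambda_l/\lambda_j$ has $\xi_{il}\ne0$ for some $i\in J_j$.

The pair $(v,x)$ gives coordinates on $\SL$. Near $(u,0)$ the configuration $e$ is analytic in $(v,x)$, and $\delta\asymp|x|$ by \eqref{eq:virt}. Expanding $Eq_i=\sum\xi_{il}\lambda_lv_l$ shows that $\partial\Phi/\partial x=g$ at $(u,0)$.

Let $P_j=u_j(u^j)^\top$ and $A_s=\sum h_jP_j$. The Gram matrix
\[
\mathcal G_{jl}=\langle P_j,P_l\rangle=(u_j^\top u_l)\,((u^j)^\top u^l)
\]
is positive definite, and its rows sum to one. Write $\log x_r=\sum_j(\theta_r)_j\log\lambda_j$. The derivative $\lambda_j\partial\Phi/\partial\lambda_j$ at fixed $v$ is the inner product of $A$ with the $j$th projection of the basis $v$. Where \eqref{eq:slow} holds, it equals $\langle A,P_j\rangle+O(\delta^2)$, so
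\[
\mathcal Gh=\sum_rg_rx_r\theta_r+O(|x|^2).
\]
Also $\frac d{dt}\log\lambda_j=v_j^\top Av_j=h_j+O(|x|^2)$. We arrive at the perturbed Lotka--Volterra system
\begin{equation}\label{eq:LV}
\tfrac d{dt}\log x_r=\sum_{r'}\Gamma_{rr'}g_{r'}x_{r'}+O(|x|^2),
\end{equation}
where $\Gamma_{rr'}=\theta_r^\top\mathcal G^{-1}\theta_{r'}$ is positive definite.

For a proper flag, $\theta_1=(-1,1,0)^\top$. The entries of $\bar h=\mathcal G^{-1}\theta_1$ sum to zero, so the third row of $\mathcal G\bar h=\theta_1$ reads
\[
(\mathcal G_{33}-\tfrac13)(\bar h_3-\bar h_2)=(\mathcal G_{13}-\tfrac13)(\bar h_2-\bar h_1).
\]
That is, $\bar h_3-\bar h_2=\kappa(\bar h_2-\bar h_1)$. Hence $\Gamma_{12}/\Gamma_{11}$ equals $1+\kappa$ in the first row of the table and $\kappa$ in the second. A proper flag is therefore a trap exactly when $g_1<0$ and $\Gamma_{12}>\Gamma_{11}$.

\emph{Step 3: necessity.} Along the solution of Step 1, $x\to0$ and \eqref{eq:LV} holds. By \eqref{eq:sum} we may assume $g_2>0$, after exchanging $J_2$ and $J_3$ if necessary when $|J_2|=1$. Regularity gives $g_1\ne0$ for a proper flag. For other flags $\gamma_{12}=0$, and \eqref{eq:sum} gives $g_1>0$.

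By \eqref{eq:LV}, $\frac d{dt}(g^\top x)\gtrsim|x|^2$. So $\int|x|^2<\infty$ and $g^\top x<0$. Thus $g_1<0$, the flag is proper, and $\varrho=g_2x_2/(|g_1|x_1)<1$. Also $\int x_1=\infty$, because $\log x_1\to-\infty$. Finally,
\begin{multline*}
\tfrac d{dt}\log\varrho=|g_1|x_1\big[(\Gamma_{11}-\Gamma_{12})(1-\varrho)\\
+(\Gamma_{11}-2\Gamma_{12}+\Gamma_{22})\varrho\big]+O(|x|^2).
\end{multline*}
If $\Gamma_{12}\le\Gamma_{11}$, the bracket is at least a positive multiple of $\varrho$. Integrating shows that $\varrho$ is bounded away from zero, and integrating again gives $\varrho\to\infty$. This is impossible, so the flag is a trap.

\emph{Step 4: sufficiency.} For a trap, consider the open set
\[
|v-u|<r_0,\quad\|A_f\|<C_0\delta^2,\quad x_1<\epsilon,\quad x_2<\epsilon x_1,
\]
with first $r_0$ and then $\epsilon$ small. It is nonempty: by \eqref{eq:lin} and the implicit function theorem, $A_f=0$ can be solved for $v$ near $u$ for every small $x$.

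In this set \eqref{eq:slow} gives $|v-u|\le r_0/2$, and \eqref{eq:LV} gives
\[
-\tfrac d{dt}\log x_1\asymp x_1,\qquad-\tfrac d{dt}\log(x_2/x_1)\asymp x_1 .
\]
With Lemma~\ref{lem:slow}, this shows that the set is forward invariant. In it $x_1\asymp1/t$ and $x_2=O(t^{-1-c})$ for some $c>0$. The derivative of $\log(\lambda_3/\lambda_2)-\kappa\log x_1$ is $O(x_2+x_1^2)$, which is integrable. Hence $\lambda_1/\lambda_2\asymp t$, $\lambda_2/\lambda_3\asymp t^\kappa$ and $\|E\|\|E^{-1}\|\asymp\lambda_1/\lambda_3\asymp t^{1+\kappa}$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{th:main}
Consider the observer \eqref{eq:obs} with known group velocity, positive constant gains, and constant directions satisfying Assumption~\ref{as:cons}.
\begin{enumerate}
\item If some flag is a trap, then $\|E(t)\|\|E(t)^{-1}\|\asymp t^{1+\kappa}$ for all $E(0)$ in a nonempty open subset of $\SL$, with $\kappa>0$ given by \eqref{eq:kappa}.
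\item If the data are regular and no flag is a trap, then $E(t)\to I$ exponentially for all $E(0)$ outside a closed null set.
\end{enumerate}
In particular, for regular data the following are equivalent: $\mathcal B$ has null complement; $\mathcal B$ is dense; no flag is a trap.
\end{theorem}
\begin{proof}
Part 1 is contained in Lemma~\ref{lem:three}. For Part 2, Lemma~\ref{lem:conv} gives $e(t)\to e^*\in\mathcal Z$. Outside a null set of initial errors, $K(e^*)\succeq0$ by Lemma~\ref{lem:unst}, and the rank is not one by Lemma~\ref{lem:one}. The rank is not two by Lemma~\ref{lem:two}. By Lemmas~\ref{lem:mixed} and \ref{lem:three}, $e^*$ is neither a mixed point nor a cluster point. So $e^*$ contains a frame, $e^*=q$, and $E(t)\to I$. The rate and the openness of $\mathcal B$ follow from the exponential stability of $I$.
\end{proof}

\begin{remark}
The null set in Part 2 cannot be empty, because a basin of attraction is contractible \cite{Bhat00} and $\SL$ is not. Remark~1 of \cite{Hua16} anticipates further critical points at large rotation errors. By \eqref{eq:trace} there are none in $\SL$, and convergence fails only by escape to infinity. The same remark suggests that $\mathcal B$ contains all errors with rotation below $\pi/2$ and moderate displacement. Theorem~\ref{th:main} does not decide that pointwise statement.
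\end{remark}

\section{Application to four-point targets}\label{sec:app}
\subsection{Two camera configurations}
Both alternatives occur for convex quadrilaterals in an arbitrarily narrow field of view.

\begin{proposition}
Let $n=4$, let the gains be equal, and let $q_i$ be the unit vector along $(w_i,1)$, with $w_i\in\mathbb R^2$.
\begin{enumerate}
\item If the $w_i$ are $r(1,1)$, $r(-1,-1)$, $r(1,0)$, $r(2,1)$ with $0<r<\sqrt3$, then an open set of initial errors diverges. The same holds for all nearby data.
\item If the $w_i$ are the corners of a rectangle centred at the origin, then the observer converges almost globally for almost all nearby data.
\end{enumerate}
\end{proposition}
\begin{proof}
No three points are collinear, so $|J_2|=1$ for every flag, and $\gamma_{12}$ and $\kappa$ are continuous in the data.

In the first case take $(a,b)=(3,4)$. Then $u_1=(0,0,1)$ and $u^1=(-1/r,1/r,1)$. The vectors $u^2$ and $u^3$ are positive multiples of $(1,-2,0)$ and $(0,1,0)$. Both terms of $\gamma_{12}$ are negative, and
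\[
\kappa=\frac{3-r^2}{3+14r^2}>0 .
\]
So this flag is a trap.

In the second case, any two corners are exchanged by an orthogonal symmetry that preserves the other pair. Hence $\gamma_{12}=\gamma_{13}$ for every flag, and both are positive by \eqref{eq:sum}. Nearby data have no trap, and Lemma~\ref{lem:generic} and Theorem~\ref{th:main} apply.
\end{proof}

In the first example, the divergent solutions of Lemma~\ref{lem:three} match features 3 and 4 in the limit, while $e_1$ and $e_2$ merge at the image centre. All limiting residuals are $O(r)$, although the homography error is unbounded.

\subsection{Removing traps by a change of reference}
Traps depend on the Euclidean geometry of the directions, which a projective map can alter.

\begin{proposition}
Let $q_1,\dots,q_4$ be any frame. There is a constant $T\in\SL$ with the following property. Run \eqref{eq:obs} with the same measurements and the reference directions $Tq_i/|Tq_i|$, and call its state $\hat H'$. For almost all gains, the estimate $\hat H=T^{-1}\hat H'$ satisfies $\hat HH^{-1}\to I$ exponentially from almost every initial value.
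\end{proposition}
\begin{proof}
Write $\sum c_iq_i=0$ with all $c_i\ne0$. Let $t_1,\dots,t_4\in\mathbb S^2$ be the vertices of a regular tetrahedron, so that $\sum t_i=0$. Let $T$ be the linear map $c_iq_i\mapsto t_i$, rescaled to determinant one. Then $TH$ has the same velocity as $H$, and it produces the same measurements from the new directions $\pm t_i$.

Signs do not affect \eqref{eq:gamma}. The reflection exchanging $t_a$ and $t_b$ fixes the other two vertices, and hence fixes $u_1$, whatever the gains. So $\gamma_{12}=\gamma_{13}>0$ for every flag. No two $t_i$ are orthogonal, so Lemma~\ref{lem:generic} and Theorem~\ref{th:main} apply to $\hat H'(TH)^{-1}=T(\hat HH^{-1})T^{-1}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For regular data, almost global convergence of the point-feature homography observer is decided by two explicit inequalities for each ordered pair of features. Divergence from an open set occurs for simple targets, and with four features it is removed, for almost all gains, by a fixed change of reference. The analysis assumes known group velocity and constant features. It does not cover the observers with partially known velocity in \cite{Hua16}, and almost global convergence remains undecided for trap-free data that are not regular.

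\end{document}
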